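# A SHORT PROOF OF THE ASYMPTOTIC THEORY OF THE MAXIMUM INVARIANT LIKELIHOOD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main result of Moreira [*Ann. Statist.* **37** (2009) 3660–3696]: the maximum invariant likelihood estimator (MILE) is consistent, asymptotically normal and efficient in an instrumental variables (IV) model and in a dynamic panel data model. One argument covers few instruments, many instruments, short panels and long panels.

The proof uses no Wishart density, no expansion of Bessel functions and no central limit theorem. The data enter only through Chebyshev's inequality and a change of measure. As a by-product, the condition $N\ge T$ is removed from the limit theory for long panels.

**1. Introduction.** Maximum likelihood can fail when the number of nuisance parameters grows with the sample [13]. Moreira [12] responds by maximizing the likelihood of a maximal invariant. His main result is the asymptotic theory for two models in which this likelihood does not factorize: Theorems 4.2–4.4 of [12] for the IV model, and Theorems 5.2–5.4 for the panel model. The proofs start from the noncentral Wishart density and approximate its Bessel function separately in four regimes. In each regime, the score and Hessian are computed entry by entry. The score is then handled by a central limit theorem, the delta method and the information identity.

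This paper proves the six theorems together, from three observations. First, the logarithmic derivative of an average over a sphere solves a Riccati equation, which gives its limit in all regimes at once. Second, the limit is a minimum over a scalar. One choice of that scalar splits the criterion into an elementary function of the structural parameter and a nonnegative term that vanishes on a line. This gives both the global maximum and the information matrix. Third, the criterion is an exact log-likelihood, so convergence of its Hessian forces its score to be asymptotically normal.

Each ingredient has antecedents. Averaging a density over a group is classical (e.g., [8]). Chamberlain [4], Chamberlain and Moreira [5] and Kolesár [11] use it in these models and connect the result with random effects likelihoods. Our function $R$ below is a concentrated criterion of that kind; see also equation (9) of Barbosa and Moreira [2], who restate the panel results of [12]. Chioda and Jansson [6] find the limit experiment for many instruments. The inequalities in the proof of Lemma 2.1 are known properties of Bessel ratios, and deriving such properties from a differential equation is an established method (e.g., [1], [14] and [15]). The change of measure for the score is an idea of Sweeting [16]; see also [9]. We prove what we need of all these. The contribution is their combination with the splitting of the criterion.

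Section 2 presents the common argument. Section 3 applies it to the IV model, and Section 4 to the panel model. Section 5 concludes. All proofs are in the Appendix, and none uses a result of [12].

**2. The invariant likelihood.** In both models, the data form a matrix $X$ with $m$ rows and positive density $p(X;\gamma,\eta)$. The structural parameter $\gamma$ lies in an open set $\Gamma$, and $\eta\in\mathbb R^m$ is incidental. For every orthogonal matrix $O$, we have $p(OX;\gamma,O\eta)=p(X;\gamma,\eta)$. The maximal invariants are $X^\top X$ and $\theta=(\gamma,\lambda)$, where $\lambda$ is a normalization of $|\eta|^2$.

If $O$ is Haar distributed and independent of $X$, then $OX$ has the same maximal invariant as $X$. Its density is
$$\bar p(X;\theta)=E_U\,p(X;\gamma,|\eta|U),$$
where $U$ is uniform on the unit sphere of $\mathbb R^m$. This density depends on $X$ only through $X^\top X$. Hence, ratios of $\bar p$ are the exact likelihood ratios of $X^\top X$, even when that matrix is singular.

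Let $n$ be the sample size, and take limits as $n\to\infty$ with $m\ge1$ and $m/n\to\alpha\in[0,\infty)$. Define
$$G_n(s)=\frac2n\ln E\exp(n\sqrt s\,U_1),\qquad s\ge0 .$$
We will see that, up to a term free of $\theta$, the function $n^{-1}\ln\bar p$ equals
$$(2.1)\qquad Q_n(\theta)=-\tfrac12\{u_n(\gamma)+\kappa-G_n(\kappa\,x_n(\gamma))\},\qquad \kappa=\lambda\,d(\gamma).$$
Here $d>0$ is smooth and nonrandom, while $u_n$ and $x_n\ge0$ are smooth in $\gamma$ and depend on $X^\top X$. The MILE $\widehat\theta_n$ maximizes $Q_n$ over a compact set $\Theta\subset\Gamma\times[0,\infty)$. Stars mark true values, and $\Theta$ is assumed to contain them and their limit points.

Put $\phi(y)=y-\alpha-\alpha\ln(y/\alpha)$, read as $\phi(y)=y$ if $\alpha=0$, and let
$$(2.2)\qquad G(s)=\inf_{y>0}\{s/y+\phi(y)\}.$$
The expression in braces has derivative $(y^2-\alpha y-s)/y^2$. Unless $\alpha=s=0$, its only minimizer is therefore $w=w(s)=(\alpha+\sqrt{\alpha^2+4s})/2$. It follows that $G$ is continuous, $G(0)=0$, and for $s>0$,
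$$(2.3)\qquad G'=\frac1w,\qquad G''=-\frac1{w^2(2w-\alpha)} .$$

LEMMA 2.1. *$G_n\to G$ uniformly on compact subsets of $[0,\infty)$. The first two derivatives converge uniformly on compact subsets of $(0,\infty)$.*

Taking $s=\kappa x$ and $y=x$ in (2.2) gives, for $x>0$ and $\kappa\ge0$,
$$(2.4)\qquad \Delta(x,\kappa)\equiv\kappa+\phi(x)-G(\kappa x)\ge0,\quad\text{with equality if and only if }x=\alpha+\kappa .$$
If $\alpha=0$, then $\Delta=(\sqrt x-\sqrt\kappa)^2$, and (2.4) also holds at $x=0$.

We will verify the following conditions at $\theta^*\in\Theta$ in each model.

(C1) There are smooth nonrandom functions $u$ and $x$, with $x>0$ if $\alpha>0$, such that $u_n\to_p u$ and $x_n\to_p x$ under every sequence of true values $\theta_n^*\to\theta^*$. The convergence is locally uniform, together with that of the first two derivatives.

(C2) Let $R=u-\phi(x)$. Then $\theta^*$ is the unique $\theta$ for which $\gamma$ minimizes $R$ and $x(\gamma)=\alpha+\kappa$.

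(C3) $\theta^*$ is interior to $\Theta$, so that $\lambda^*>0$, and $\mathcal J=\frac12\nabla^2R(\gamma^*)$ is positive definite.

Write $S_n=\nabla Q_n$ and $H_n=\nabla^2Q_n$. Under (C3), define
$$(2.5)\qquad \mathcal I=\begin{pmatrix}\mathcal J&0\\0&0\end{pmatrix}+\frac{qq^\top}{2(\alpha+2\kappa^*)},\qquad q=\nabla_\theta(\kappa-x)\big|_{\theta^*}.$$

THEOREM 2.1. *Assume* (C1) *and* (C2).

(a) *If $\theta_n^*\to\theta^*$, then $\widehat\theta_n\to_p\theta^*$.*

(b) *Assume also* (C3). *Then $\mathcal I$ is positive definite, and the $\gamma$ block of $\mathcal I^{-1}$ is $\mathcal J^{-1}$. Under $\theta^*$,* (i) $\sqrt nS_n(\theta^*)\to_dN(0,\mathcal I)$, (ii) $H_n(\theta^*)\to_p-\mathcal I$ *and* (iii) $\sqrt n(\widehat\theta_n-\theta^*)\to_dN(0,\mathcal I^{-1})$.

(c) *Under the conditions of* (b), *uniformly for bounded $h$,*
$$(2.6)\qquad \Lambda_n(h)\equiv n\{Q_n(\theta^*+h/\sqrt n)-Q_n(\theta^*)\}=h^\top\sqrt nS_n(\theta^*)-\tfrac12h^\top\mathcal Ih+o_p(1).$$
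*Moreover, $\widehat\theta_n$ and each of its coordinates are regular, and asymptotically efficient among regular invariant estimators.*

COROLLARY 2.1. *Fix $\gamma^*$, and let $L$ be the set of $\lambda$ such that* (C1) *and* (C2) *hold at $(\gamma^*,\lambda)\in\Theta$. If $\lambda_n^*$ is bounded with all limit points in $L$, then $\widehat\theta_n=(\gamma^*,\lambda_n^*)+o_p(1)$. If $\eta$ is random and the model holds conditionally on it, the conclusion holds when this condition is met almost surely, or when $\lambda_n^*\to_p\lambda^*\in L$.*

*Comment.* Part (a) does not use the fact that $Q_n$ is a log-likelihood. It therefore applies to nonnormal errors whenever (C1) holds with the same limits.

**3. An instrumental variables model.** Let $Y=Z\pi a^\top+V$ with $a=(\beta,1)^\top$. The matrix $Z$ is $N\times K$ of rank $K$, and the rows of $V$ are independent $N(0,\Sigma)$, with $\Sigma$ known and nonsingular. The matrix $X=(Z^\top Z)^{-1/2}Z^\top Y$ has independent $N(\eta_ia,\Sigma)$ rows, where $\eta=(Z^\top Z)^{1/2}\pi$. The regression residuals are ancillary and independent of $X$. They change no likelihood ratio, so our efficiency statement also covers estimators that use them.

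Set $\gamma=\beta$, $m=K$, $n=N$, $\lambda=|\eta|^2/N$ and $W=X^\top X/N$. The density is proportional to
$$\exp\{-\tfrac12N\lambda\,a^\top\Sigma^{-1}a+\eta^\top X\Sigma^{-1}a\}.$$
Averaging over the direction of $\eta$ gives (2.1) with
$$u_n=0,\qquad d=a^\top\Sigma^{-1}a,\qquad x_n=a^\top\Sigma^{-1}W\Sigma^{-1}a/d .$$
Let $\tau^2=(1,-\beta^*)\Sigma(1,-\beta^*)^\top=d(\beta^*)\det\Sigma$ be the structural error variance, and let $e_1=(1,0)^\top$.

THEOREM 3.1. *Let $N\to\infty$ and $K/N\to\alpha\ge0$, with $K$ possibly fixed.*

(a) *We have $\widehat\theta_n=(\beta^*,\lambda_n^*)+o_p(1)$ if* (i) *$\lambda_n^*=\lambda^*>0$,* (ii) *$\lambda_n^*\to_p\lambda^*>0$ or* (iii) *$0<\liminf\lambda_n^*\le\limsup\lambda_n^*<\infty$.*

(b) *In case* (i), *with $\theta^*$ interior to $\Theta$, the conclusions of Theorem 2.1*(b), (c) *hold with*
$$\mathcal J^{-1}=\frac{\tau^2}{\lambda^{*2}}\Big\{\lambda^*+\frac{\alpha}{d(\beta^*)}\Big\},\qquad q=\big(2\lambda^*e_1^\top\Sigma^{-1}a^*,\ d(\beta^*)\big)^\top .$$
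*With probability tending to one, $\widehat\beta_n$ is the limited information maximum likelihood estimator for known $\Sigma$ (LIMLK), that is, the maximizer of $x_n$.*

*Comment.* This contains Theorems 4.2–4.4 and Corollary 4.1 of [12]. The identity $1/\det\Sigma=d\cdot e_1^\top\Sigma^{-1}e_1-(e_1^\top\Sigma^{-1}a)^2$ turns (2.5) into the matrix $\mathcal I_\alpha(\theta^*)$ given there. The variance $\mathcal J^{-1}$ is the known-covariance form of that of [3].

**4. A dynamic panel data model.** Let
$$y_{it}=\rho y_{i,t-1}+\eta_i+\varepsilon_{it},\qquad y_{i0}=0,\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
with independent $N(0,\sigma^2)$ errors. We take $T\ge2$, since otherwise $\rho$ does not enter the model. The matrix $X$ has rows $y_i^\top=(y_{i1},\dots,y_{iT})$. Set $\gamma=(\rho,\sigma^2)\in\mathbb R\times(0,\infty)$, $m=N$, $n=NT$ and $\lambda=|\eta|^2/(N\sigma^2)$.

Let $\mathbf 1$ be the $T$-vector of ones and $P=\mathbf 1\mathbf 1^\top/T$. Let $D=I-\rho J$, where $J$ has ones just below the diagonal and zeros elsewhere. As $\det D=1$, the density is proportional to
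$$\sigma^{-n}\exp\Big\{-\frac{\sum_i|Dy_i|^2}{2\sigma^2}-\frac{n\lambda}2+\frac{\eta^\top XD^\top\mathbf 1}{\sigma^2}\Big\}.$$
Averaging over the direction of $\eta$ gives (2.1) with
$$u_n=\ln\sigma^2+\frac{\sum_i|Dy_i|^2}{n\sigma^2},\qquad d=1,\qquad x_n=\frac{\sum_i|PDy_i|^2}{n\sigma^2}.$$

In a *short panel*, $T$ is fixed, $N\to\infty$ and $\rho^*$ is arbitrary. Then $\alpha=1/T$. With $F=\sum_{j=1}^{T-1}(\rho^*)^{j-1}J^j$, put
$$f_0=\frac{\operatorname{tr}(F^\top F)}T,\qquad f_1=\frac{\mathbf 1^\top F\mathbf 1}T,\qquad v=\frac{|F\mathbf 1|^2}T-f_1^2 .$$
In a *long panel*, $T\to\infty$, $|\rho^*|<1$ and $N\ge1$ varies arbitrarily. Then $\alpha=0$, and we use the limiting values $f_0=(1-\rho^{*2})^{-1}$, $f_1=(1-\rho^*)^{-1}$ and $v=0$.

THEOREM 4.1. *Consider a short or a long panel.*

(a) *We have $\widehat\theta_n=(\rho^*,\sigma^{*2},\lambda_n^*)+o_p(1)$ if* (i) *$\lambda_n^*=\lambda^*\ge0$,* (ii) *$\lambda_n^*\to_p\lambda^*\ge0$ or* (iii) *$\limsup\lambda_n^*<\infty$.*

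(b) *In case* (i), *with $\lambda^*>0$ and $\theta^*$ interior to $\Theta$, the conclusions of Theorem 2.1*(b), (c) *hold with (stars omitted)*
$$(4.1)\qquad \mathcal J=\begin{pmatrix}f_0-2\alpha f_1^2+\dfrac{\lambda^2v}{\alpha+\lambda}&-\dfrac{\alpha f_1}{\sigma^2}\\[2ex]-\dfrac{\alpha f_1}{\sigma^2}&\dfrac{1-\alpha}{2\sigma^4}\end{pmatrix},\qquad q=\begin{pmatrix}2(\alpha+\lambda)f_1\\(\alpha+\lambda)/\sigma^2\\1\end{pmatrix}.$$
*In particular, the asymptotic variance of $\sqrt{NT}(\widehat\rho_n-\rho^*)$ is the reciprocal of*
$$(4.2)\qquad f_0-\frac{2\alpha}{1-\alpha}f_1^2+\frac{\lambda^{*2}v}{\alpha+\lambda^*}.$$

*Comments.* 1. This contains Theorems 5.2–5.4 and Corollary 5.1 of [12], without the condition $N\ge T$ of Theorem 5.4. In long panels, the variance is $1-\rho^{*2}$, the bound of [10].

2. With $c=\alpha+2\lambda$, the upper triangle of (2.5) is
$$\begin{pmatrix}f_0+\dfrac{\lambda^2v}{\alpha+\lambda}+\dfrac{2\lambda^2f_1^2}c&\dfrac{\lambda^2f_1}{\sigma^2c}&\dfrac{(\alpha+\lambda)f_1}c\\[2ex]&\dfrac{c+\lambda^2}{2\sigma^4c}&\dfrac{\alpha+\lambda}{2\sigma^2c}\\[2ex]&&\dfrac1{2c}\end{pmatrix}.$$
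For long panels, this is $\mathcal I_\infty(\theta^*)$ of [12]. For short panels, the matrix $\mathcal I_T(\theta^*)$ printed in [12] has typographical errors. Ours agrees with the correction in Theorem 1 of [2].

3. For $N<T$, the estimator of [12] maximizes a pseudo-likelihood containing the Bessel factor $z^{1-m/2}I_{m/2-1}(z)$. This factor is a constant multiple of $Ee^{zU_1}$, so that estimator coincides with ours.

**5. Conclusion.** The four asymptotic regimes differ only in the value of $\alpha$ and in the limits of two sample moments. Once these are known, inequality (2.4) locates the maximum and gives its curvature. The remaining theory follows because the criterion is a log-likelihood.

## APPENDIX OF PROOFS

We use two standard results.

(E1) If the moment generating functions of random vectors converge near the origin to that of $N(0,\mathcal I)$, the vectors converge in distribution to $N(0,\mathcal I)$. This is the continuity theorem of [7] with the Cramér–Wold device.

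(E2) Suppose that the log-likelihood ratios satisfy (2.6), with $\sqrt nS_n(\theta^*)\to_dN(0,\mathcal I)$ and $\mathcal I$ nonsingular. By Le Cam's lemmas, $o_p(1)$ terms remain so under $\theta^*+h/\sqrt n$, and there $\sqrt nS_n(\theta^*)\to_dN(\mathcal Ih,\mathcal I)$. An estimator $t_n$ of a linear function $B\theta$ is *regular* if $\sqrt n\{t_n-B(\theta^*+h/\sqrt n)\}$ has a limit law under $\theta^*+h/\sqrt n$ that is free of $h$. By Hájek's theorem, this law is the convolution of $N(0,B\mathcal I^{-1}B^\top)$ with a probability law. See Sections 3.10 and 3.11 of [17]. The estimator is *efficient* if its limit is this normal law itself.

**Proofs of results stated in Section 2.**

PROOF OF LEMMA 2.1. The function $\Psi(s)=E\exp(n\sqrt sU_1)=E\cosh(n\sqrt sU_1)$ is an entire power series with positive coefficients. Hence, $g=G_n'=2\Psi'/(n\Psi)$ is smooth and positive on $[0,\infty)$.

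Since $|U|=1$, the Laplacian in $z\in\mathbb R^m$ of $\Psi(|z|^2)=Ee^{nz^\top U}$ equals $n^2\Psi(|z|^2)$. That is, $4s\Psi''+2m\Psi'=n^2\Psi$. Writing this in terms of $g$ and differentiating twice,
$$(\mathrm A.1)\qquad \tfrac2nsg'+\big(\tfrac mn+sg\big)g=1,$$
$$(\mathrm A.2)\qquad \tfrac2nsg''+\big(\tfrac{m+2}n+2sg\big)g'=-g^2,$$
$$(\mathrm A.3)\qquad \tfrac2nsg'''+\big(\tfrac{m+4}n+2sg\big)g''=-2g'(2g+sg').$$
If a smooth $f$ satisfies $\frac2nsf'+bf>0$ on $[0,\infty)$ with $b>0$, then $f>0$. Indeed, $f(0)>0$, and at a first zero we would have $f'\le0$, contradicting the inequality.

Applied to (A.2), this gives $g'<0$. Cumulant generating functions are convex, so $t\mapsto G_n(t^2)$ is convex, which says that $g+2sg'\ge0$. The right side of (A.3) is therefore positive, and so $g''>0$.

Because $-g\le2sg'\le0$, equation (A.1) reads $sg^2+\tilde\alpha g=1$ for some $\tilde\alpha=\tilde\alpha(s)\in[(m-1)/n,\,m/n]$. Thus, for $s>0$,
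$$g(s)=\frac2{\tilde\alpha+\sqrt{\tilde\alpha^2+4s}}\le s^{-1/2},$$
and $g\to1/w=G'$ uniformly on compact subsets of $(0,\infty)$. Since $G_n(0)=G(0)$, dominated convergence gives
$$\sup_{s\le M}|G_n-G|\le\int_0^M|g-G'|\to0.$$
Finally, $g$ is convex, so $g'(s)$ lies between its backward and forward difference quotients with any small step $t$. Letting $n\to\infty$ and then $t\to0$ gives $g'\to G''$, uniformly on compact subsets of $(0,\infty)$. $\square$

PROOF OF THEOREM 2.1. For part (a), Lemma 2.1 and (C1) give $Q_n\to_pQ$ uniformly on $\Theta$, where
$$-2Q(\theta)=u(\gamma)+\kappa-G(\kappa x(\gamma))=R(\gamma)+\Delta(x(\gamma),\kappa).$$
By (2.4) and (C2), $\theta^*$ minimizes both terms on the right, and no other point does. It is thus the unique maximizer of the continuous function $Q$ on the compact set $\Theta$. Consistency follows.

For part (b), we first find the Hessian. Near $\theta^*$, the product $\kappa x$ is bounded away from zero. By Lemma 2.1, (C1) and the chain rule,
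$$(\mathrm A.4)\qquad H_n\to_p\nabla^2Q\ \text{ uniformly near }\theta^*,\ \text{ under every sequence }\theta_n^*\to\theta^*.$$
By (2.4), the gradient of $\Delta$ vanishes along the line $x=\alpha+\kappa$, $\kappa>0$. On that line, the Hessian of $\Delta$ therefore annihilates $(1,1)^\top$, so it equals $\Delta_{\kappa\kappa}\,(-1,1)^\top(-1,1)$. Also, $w(\kappa x)=x$ there, and (2.3) gives
$$\Delta_{\kappa\kappa}=-x^2G''(\kappa x)=\frac1{\alpha+2\kappa}.$$
Hence, $\nabla^2Q(\theta^*)=-\mathcal I$, which proves (ii). The last entry of $q$ is $d(\gamma^*)>0$. So the last diagonal entry of $\mathcal I$ is positive, and its Schur complement is $\mathcal J$. This proves the claims about $\mathcal I$ and its inverse.

Next, put $\zeta_n=\sqrt nS_n(\theta^*)$ and $r_n(h)=\Lambda_n(h)-h^\top\zeta_n+\frac12h^\top\mathcal Ih$. By Taylor's theorem and (A.4), $r_n\to_p0$ uniformly for bounded $h$, under every sequence $\theta_n^*\to\theta^*$. In particular, (2.6) holds. The event $A_n=\{\sup_{|h|\le1}|r_n(h)|\le1\}$ has probability tending to one under each such sequence. Since $e^{\Lambda_n(h)}$ is a likelihood ratio, bounded convergence gives, for $|h|\le1$,
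$$E_{\theta^*}\big[e^{h^\top\zeta_n}1_{A_n}\big]=e^{h^\top\mathcal Ih/2}\,E_{\theta^*+h/\sqrt n}\big[e^{-r_n(h)}1_{A_n}\big]\to e^{h^\top\mathcal Ih/2}.$$
Applying (E1) to the law of $\zeta_n$ given $A_n$ proves (i).

By part (a), with probability tending to one $\widehat\theta_n$ lies in a small ball around $\theta^*$ inside $\Theta$, and then
$$0=\sqrt nS_n(\widehat\theta_n)=\zeta_n+\Big\{\int_0^1H_n\big(\theta^*+t(\widehat\theta_n-\theta^*)\big)\,dt\Big\}\sqrt n(\widehat\theta_n-\theta^*).$$
By (A.4), $\sqrt n(\widehat\theta_n-\theta^*)=\mathcal I^{-1}\zeta_n+o_p(1)$, which proves (iii).

For part (c), this representation and (E2) give $\sqrt n(\widehat\theta_n-\theta^*)-h\to_dN(0,\mathcal I^{-1})$ under $\theta^*+h/\sqrt n$. So $B\widehat\theta_n$ is regular and attains the bound in (E2) for every $B$. That bound applies to all regular invariant estimators, because they are functions of the maximal invariant. $\square$

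PROOF OF COROLLARY 2.1. Fix $\epsilon>0$, and let $b_n(\lambda)$ be the probability under $(\gamma^*,\lambda)$ that $|\widehat\theta_n-(\gamma^*,\lambda)|>\epsilon$. For nonrandom $\lambda_n^*$, every subsequence has a further subsequence converging to a point of $L$. Along it, $b_n(\lambda_n^*)\to0$ by Theorem 2.1(a). Hence, $b_n(\lambda_n^*)\to0$.

For random $\lambda_n^*$, the probability in question is $Eb_n(\lambda_n^*)$. It tends to zero by bounded convergence, after passing to almost surely convergent subsequences in the case $\lambda_n^*\to_p\lambda^*$. $\square$

**Proofs of results stated in Section 3.** In both models, (C1) rests on the following bound. If $\xi\sim N(\mu,\sigma^2I_k)$ and $C$ is symmetric with operator norm $\|C\|$, then
$$(\mathrm A.5)\qquad \operatorname{Var}(\xi^\top C\xi)=2\sigma^4\operatorname{tr}C^2+4\sigma^2|C\mu|^2\le\|C\|^2(2\sigma^4k+4\sigma^2|\mu|^2).$$

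PROOF OF THEOREM 3.1. Let $\theta_n^*\to\theta^*$ with $\lambda^*>0$. Apply (A.5) to the rows of $X\Sigma^{-1/2}$. Each entry of $W$ has variance $O((K+|\eta|^2)/N^2)=o(1)$, and $EW\to\alpha\Sigma+\lambda^*a^*a^{*\top}$. Since $x_n$ is linear in $W$ with smooth coefficients, (C1) holds with $u=0$ and
$$x(\beta)=\alpha+\frac{\lambda^*(a^\top\Sigma^{-1}a^*)^2}{d(\beta)}=\alpha+\kappa^*-\frac{\lambda^*(\beta-\beta^*)^2}{d(\beta)\det\Sigma}.$$
The second equality holds because the Gram determinant of $a$ and $a^*$ with respect to $\Sigma^{-1}$ is $(\beta-\beta^*)^2/\det\Sigma$.

Thus, $x\ge\alpha$, and $x$ attains its maximum $\alpha+\kappa^*$ only at $\beta^*$. As $\phi$ is strictly increasing on $[\alpha,\infty)$ and $R=-\phi(x)$, condition (C2) holds. Moreover,
$$\mathcal J=\phi'(\alpha+\kappa^*)\frac{\lambda^*}{\tau^2}=\frac{\kappa^*\lambda^*}{(\alpha+\kappa^*)\tau^2}>0,$$
and $q=\nabla\kappa$ because $x'(\beta^*)=0$. Theorem 2.1 and Corollary 2.1 now apply.

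For fixed $\kappa>0$, the criterion is strictly increasing in $x_n$. If $\widehat\theta_n$ is interior, $\widehat\beta_n$ is therefore a local maximizer of $x_n$. This is a Rayleigh quotient in $a$, so every local maximum is global. $\square$

**Proofs of results stated in Section 4.**

PROOF OF THEOREM 4.1. By Theorem 2.1 and Corollary 2.1, it suffices to verify (C1) and (C2) for $\lambda^*\ge0$, and (C3) and (4.1) for $\lambda^*>0$.

For (C1), let the true values be $\theta_n^*\to\theta^*$, and for the moment form $F$ with $\rho_n^*$. Then $Dy_i=\{I+(\rho_n^*-\rho)F\}\xi_i$, where the $\xi_i$ are independent $N(\eta_i\mathbf 1,\sigma_n^{*2}I)$. In both regimes, $\|F\|\le\sum_{j=0}^{T-2}|\rho_n^*|^j$ is bounded.

So $\sigma^2(u_n-\ln\sigma^2)$ and $\sigma^2x_n$ are quadratic polynomials in $\rho$, with coefficients of the form $n^{-1}\sum_i\xi_i^\top C\xi_i$ for symmetric $C$ of bounded norm. By (A.5), each coefficient has variance $O(1/n)$. Its mean is $\sigma_n^{*2}(\operatorname{tr}C+\lambda_n^*\mathbf 1^\top C\mathbf 1)/T$.

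To evaluate the means, note that $\operatorname{tr}F=0$. Also, $|F^\top\mathbf 1|=|F\mathbf 1|$, because the column sums are the row sums in reverse order. In long panels, with $r=\rho_n^*$, row $t$ of $F$ has sum $(1-r^{t-1})/(1-r)$ and sum of squares $(1-r^{2t-2})/(1-r^2)$. Averaging over $t$ gives the stated limits of $f_0$, $f_1$ and $v$. All coefficients thus converge in probability. With $\delta=\rho^*-\rho$ and $\omega=\sigma^{*2}/\sigma^2$, condition (C1) holds with
$$(\mathrm A.6)\qquad\begin{aligned}u&=\ln\sigma^2+\omega\big[1+\lambda^*(1+f_1\delta)^2+(f_0+\lambda^*v)\delta^2\big],\\ x&=\omega\big[(\alpha+\lambda^*)(1+f_1\delta)^2+\alpha v\delta^2\big].\end{aligned}$$
Positivity of $x$ in short panels is shown below.

For (C2), note that $x(\gamma^*)=\alpha+\lambda^*$. In long panels, $R=\ln\sigma^2+\omega(1+f_0\delta^2)$, which is minimized only at $\gamma^*$. In short panels, consider
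$$\Omega=\omega(I+\delta F)(I+\lambda^*\mathbf 1\mathbf 1^\top)(I+\delta F)^\top,\qquad \Omega_0=I-P+TxP=I+(x-\alpha)\mathbf 1\mathbf 1^\top .$$
The matrix $\Omega$ is positive definite, with determinant $\omega^T(1+\lambda^*T)$. By (A.6), $u=\ln\sigma^2+\operatorname{tr}\Omega/T$ and $Tx=\operatorname{tr}(P\Omega)>0$. Hence, $\det\Omega_0=Tx$ and $\operatorname{tr}(\Omega_0^{-1}\Omega)=\operatorname{tr}\Omega-Tx+1$, so that
$$TR=\operatorname{tr}(\Omega_0^{-1}\Omega)-\ln\det(\Omega_0^{-1}\Omega)+\text{constant}.$$
Apply $t-\ln t\ge1$ to the eigenvalues of $\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}$. Since $\Omega=\Omega_0$ at $\gamma^*$, the minimizers of $R$ are exactly the points where $\Omega=\Omega_0$.

If also $x=\alpha+\lambda$, then $\Omega=I+\lambda\mathbf 1\mathbf 1^\top$. As $I+\delta F$ is unit lower triangular, the first two leading principal minors give
$$\omega(1+\lambda^*)=1+\lambda,\qquad\omega^2(1+2\lambda^*)=1+2\lambda .$$
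Subtracting the second equation from the square of the first gives $\omega\lambda^*=\lambda$, because both sides are nonnegative. Hence, $\omega=1$ and $\lambda=\lambda^*$. The $(2,1)$ entry then reads $\lambda^*+\delta(1+\lambda^*)=\lambda^*$, so $\delta=0$.

For (C3), equation (A.6) gives $q$ directly. It also gives, up to a constant,
$$\begin{aligned}R={}&(1-\alpha)\ln\sigma^2+\omega\big[1-\alpha(1+f_1\delta)^2+\{f_0+(\lambda^*-\alpha)v\}\delta^2\big]\\&+\alpha\Big[2f_1\delta-f_1^2\delta^2+\frac{\alpha v\delta^2}{\alpha+\lambda^*}+O(\delta^3)\Big],\end{aligned}$$
from which we read off $\mathcal J$ in (4.1). Its $(2,2)$ entry is positive, and the Schur complement of that entry is (4.2).

It remains to show that (4.2) is positive. In long panels, it equals $f_0>0$. In short panels, the Cauchy–Schwarz inequality for the $T(T-1)/2$ entries of $F$ below the diagonal gives
$$f_0\ge\frac{2f_1^2}{T-1}=\frac{2\alpha}{1-\alpha}f_1^2.$$
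Finally, $v>0$, because $v$ is the variance of the entries of $F\mathbf 1$, and the first two of these are $0$ and $1$. $\square$
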